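# Optimal Approximation Ratios for Discrete Polynomial Optimization of Even Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a square-free homogeneous polynomial of fixed even degree $d\ge4$ can be maximized over $\{1,-1\}^n$. Uniform random sampling attains the ratio $\Omega((\log n/n)^{d/2})$ in polynomial time, and we prove that the ratio $n^{-d/2+\epsilon}$ is NP-hard for every $\epsilon>0$. Under the Gap Exponential Time Hypothesis, sampling is optimal up to a constant factor across the range of running times: the best ratio in time $2^{O(t)}$ is of order $(t/n)^{d/2}$ for $\log n\le t\le n$. The same thresholds hold for the largest eigenvalue of a matrix-valued square-free form of any even degree $d\ge2$. We also obtain polynomial NP-hardness for the mixed binary and spherical models in which all degrees are even and add up to at least four, and the optimal exponent for inhomogeneous polynomials of even degree at least four.

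**Keywords:** polynomial optimization; binary integer programming; hardness of approximation; advantage over a random assignment; sum of squares.

**Mathematics Subject Classification:** 90C10, 90C11, 90C59, 90C60, 68Q17.

## 1 Introduction

The subject of this paper is the problem $\max_{\boldsymbol x\in\{1,-1\}^n}f(\boldsymbol x)$, where $f$ is a square-free polynomial of fixed degree $d$ with no constant term. Such a polynomial has mean zero, so its maximum measures how far the best solution lies above a random one. For example, if the monomials of $f$ encode linear equations modulo 2, then $f$ is the number of satisfied equations minus the number of violated ones.

For quadratic forms, Charikar and Wirth [4] gave the ratio $\Omega(1/\log n)$. For cubic forms, Khot and Naor [12] gave $\Omega(\sqrt{\log n/n})$. He, Li and Zhang [10] treated all degrees, together with models that mix binary and spherical variables, and their results split according to parity. For forms of odd degree they obtain the ratio $\Omega(n^{-(d-2)/2})$. For forms of even degree, and for inhomogeneous polynomials, they obtain it only as a *relative* ratio, measured from the minimum of $f$. A relative guarantee says little when the minimum is much larger in magnitude than the maximum. Hsieh, Kothari, Pesenti and Trevisan [11] met the same obstacle in their study of sum-of-squares relaxations. Their method covers odd degrees, and they call the even case "an outstanding open question".

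For even $d\ge4$, the known ratio is essentially the $\Omega(n^{-d/2})$ that Håstad and Venkatesh [9] obtain from random assignments. The known worst-case lower bounds for fixed degree are far from it. To our knowledge, they are NP-hardness of every constant ratio [8], and hardness of the ratio $2^{-(\log n)^{1-\epsilon}}$ unless NP has quasi-polynomial-time algorithms [9].

We close this gap. For every even $d\ge4$, the exponent $d/2$ cannot be improved unless $\mathrm{NP}=\mathrm{RP}$. The parity split in [10] is therefore a feature of the problem itself, and approximability is not monotone in the degree. Quintic forms admit the ratio $\Omega(n^{-3/2})$, while quartic forms do not admit $n^{-2+\epsilon}$. Under the Gap Exponential Time Hypothesis we determine the optimal ratio up to a constant factor, from polynomial time to exponential time. The same construction gives unconditional sum-of-squares lower bounds, and it extends to the mixed models.

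Two older ideas enter the proofs. The first is that deciding the sign of a real quartic form is NP-hard, as shown by Murty and Kabadi [15]; see Ling, Nie, Qi and Ye [13] for biquadratic forms. This does not apply directly, since a nonzero square-free form always has a positive maximum. The second is that a Krawtchouk polynomial of even degree $d$ is lopsided by a factor of order $n^{d/2}$, a fact familiar from the study of $k$-wise independence [3]. Our reduction combines the two. It encodes a formula in a real form that is strictly negative whenever the formula is far from satisfiable, and then makes the form square-free at an additive cost of the order $n^{-d/2}$, up to factors depending on the size of the formula.

We prove no lower bound for forms of odd degree or for relative ratios. Section 2 fixes the models and assumptions. Section 3 states the results and outlines the arguments, and Section 4 gives three applications. The proofs of the results in Section 3 are in Appendix A.

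## 2 Notations and Model Descriptions

We write $\mathbb B^n=\{1,-1\}^n$, and $\mathbb S^m$ for the unit sphere of $\mathbb R^m$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. All degrees are fixed, and constants may depend on them.

### 2.1 Objective Functions

A *form* is a homogeneous polynomial with rational coefficients. A polynomial is *square-free* in $\boldsymbol x$ if no monomial contains a square $x_i^2$. For a square-free polynomial $p$, we let $\|p\|_2$ be the Euclidean norm of its coefficients. This equals its $L_2$ norm under the uniform distribution on $\mathbb B^n$.

### 2.2 Model Descriptions

We use the names of [10]:

$$
\begin{array}{lll}
(H) & \max\ f(\boldsymbol x) & \text{s.t. } \boldsymbol x\in\mathbb B^n;\\
(M)' & \max\ f(\boldsymbol x^1,\dots,\boldsymbol x^s,\boldsymbol y^1,\dots,\boldsymbol y^r) & \text{s.t. } \boldsymbol x^k\in\mathbb B^n,\ \boldsymbol y^\ell\in\mathbb S^m;\\
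(P) & \max\ p(\boldsymbol x) & \text{s.t. } \boldsymbol x\in\mathbb B^n.
\end{array}
$$

In $(H)$, $f$ is a square-free form of degree $d$. In $(P)$, $p$ is square-free, has degree at most $d$, and has no constant term.

In $(M)'$, we take $s\ge1$, $r\ge0$ and $m\le n$. The objective is a square-free form of degree $d_k$ in each $\boldsymbol x^k$, and a form of degree $d'_\ell$ in each $\boldsymbol y^\ell$. We put

$$d=\sum_k d_k,\qquad d'=\sum_\ell d'_\ell,\qquad d_*=\min_k d_k .$$

The case $r=0$ is Problem $(M)$, and the case $s=r=1$ is Problem $(H)'$. A model is *even* if all $d_k$ and $d'_\ell$ are positive even integers. The optimal value $v_{\max}$ is positive whenever the objective is nonzero.

### 2.3 Approximation Ratios

An algorithm has *ratio* $\tau$ if, with probability at least $2/3$, it returns a feasible point of value at least $\tau v_{\max}$. A point of a sphere may be returned as a nonzero rational vector to be normalized.

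A ratio $\tau$ is *NP-hard* if, given an instance and a number $v>0$, it is NP-hard to distinguish $v_{\max}\ge v$ from $v_{\max}<\tau v$. In that case no polynomial-time algorithm has ratio $\tau$ unless $\mathrm{NP}=\mathrm{RP}$.

### 2.4 Complexity Assumptions

A *formula* has $N$ variables and $M$ clauses, each a disjunction of literals of three distinct variables. It is *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma M$ clauses. By the PCP theorem [2], for some rational $\gamma>0$ it is NP-hard to distinguish satisfiable formulas from $\gamma$-unsatisfiable ones.

The *Gap Exponential Time Hypothesis* (Gap-ETH) [5, 14] asserts that, for some constants $\gamma,\delta,K>0$, no randomized algorithm makes this distinction in time $2^{\delta N}$ for formulas with $M\le KN$.

We call an integer function $t(n)$ *admissible* if it is computable in time $n^{O(1)}$ and, for all large $n$,

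$$\log_2 n\le t(n)\le n,\qquad t(n+1)\le t(n)+1 .$$

Examples are $\lceil\log_2n\rceil$ and $\lceil n^\alpha\rceil$ with rational $0<\alpha<1$.

## 3 Bounds on the Approximation Ratios

### 3.1 Homogeneous Polynomials in Binary Variables

The algorithm against which we measure all others is blind search. Its analysis is an elementary change of measure.

**Theorem 3.1** *Let $1\le t\le n$. In Problem $(H)$, a uniformly random $\boldsymbol x\in\mathbb B^n$ satisfies $f(\boldsymbol x)\ge\frac12(t/n)^{d/2}v_{\max}$ with probability at least $\frac14(t/n)^de^{-t}$. Hence taking the best of $O(n^de^t)$ samples has ratio $\frac12(t/n)^{d/2}$.*

The next two theorems are our main results.

**Theorem 3.2** *For every even $d\ge4$ and every $\epsilon>0$, the ratio $n^{-d/2+\epsilon}$ is NP-hard for Problem $(H)$.*

**Theorem 3.3** *Assume Gap-ETH. For every even $d\ge4$, admissible $t$ and $a\ge1$, there is a constant $C$ such that no randomized algorithm for Problem $(H)$ has ratio $C(t(n)/n)^{d/2}$ and running time $(2^{t(n)}|I|)^a$. Here $|I|$ is the input length.*

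In particular, under Gap-ETH the optimal ratio in polynomial time is of order $(\log n/n)^{d/2}$. Only the constant depends on the exponent of the running time.

Recall that a *pseudo-expectation of degree $t$* is a linear functional $\tilde{\mathsf E}$ on polynomials of degree at most $t$, taken modulo $x_i^2=1$, with $\tilde{\mathsf E}1=1$ and $\tilde{\mathsf E}g^2\ge0$ whenever $\deg g\le t/2$. The degree-$t$ sum-of-squares relaxation maximizes $\tilde{\mathsf E}f$ over these functionals. For it no hypothesis is needed.

**Theorem 3.4** *For every even $d\ge4$ there is $c>0$ such that, whenever $d\le t\le cn$, some nonzero instance of Problem $(H)$ has degree-$t$ sum-of-squares value at least $c(n/t)^{d/2}v_{\max}$.*

We outline the construction for $d=4$. Represent a real variable $a\in[-1,1]$ as the average of a block of $B$ binary variables. The square-free substitute for $a^4$ is the normalized sum over distinct indices,

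$$h_4=\frac1{B^4}\sum_{l_1,\dots,l_4\text{ distinct}}x_{l_1}x_{l_2}x_{l_3}x_{l_4}
=a^4-\frac{6B-8}{B^2}\,a^2+\frac{3(B-2)}{B^3}.$$

The form $-h_4$ is close to $-1$ when $a=\pm1$, yet its maximum is only $O(B^{-2})$. It therefore acts as a strong penalty that offers almost nothing in return. More generally, this substitution turns a sufficiently negative real quartic form into a square-free form with maximum $O(B^{-2})$. On constant blocks it changes the value by only $O(1/B)$.

It remains to encode a formula in a real form that has a positive value if the formula is satisfiable, and is negative definite if the formula is far from satisfiable. For Theorem 3.3, the constants in this encoding must not depend on the size of the formula. We achieve this with one fixed polynomial for each clause and one real variable shared by all clauses, which sets the common scale.

### 3.2 Homogeneous Polynomials in Mixed Variables

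The reduction works for all even models at once.

**Lemma 3.5** *Fix an even model with $d+d'\ge4$ and a rational $\gamma\in(0,1)$. There are constants $c_0,C_0,B_0>0$ with the following property. From a formula and an integer $B\ge B_0$ one can construct, in time polynomial in $N$, $M$ and $B$, an instance with $n=(N+1)B$ and $m=3M+1$ such that:*

1. *if the formula is satisfiable, then $v_{\max}\ge c_0$;*
2. *if the formula is $\gamma$-unsatisfiable, then $v_{\max}\le C_0\,\omega\,B^{-d_*/2}$.*

*Here $\omega=1$ if $d'\le2$, and $\omega=M^{d'/2}$ otherwise.*

**Theorem 3.6** *For every even model $(M)'$ with $d+d'\ge4$ and every $\epsilon>0$, the ratio $n^{-d_*/2+\epsilon}$ is NP-hard. This remains true when $m\le n^\epsilon$.*

The only even model left out is that of a single quadratic form, where the ratio $\Omega(1/\log n)$ is available [4]. The bound is attained in the following cases.

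**Theorem 3.7** *(a) Consider Problem $(H)'$ with $d\ge2$ even and $d'=2$, that is, maximizing the largest eigenvalue of a symmetric matrix whose entries are square-free forms of degree $d$. For $1\le t\le n$, it admits the ratio $\frac14(t/n)^{d/2}$ in time $e^t(n|I|)^{O(1)}$. The conclusion of Theorem 3.3 holds for this problem under Gap-ETH.*

*(b) Problem $(M)$ with $s=2$ and $d_1=d_2=2$ admits the ratio $\Omega(1/n)$ in polynomial time.*

For other even models we do not know whether the exponent in Theorem 3.6 is optimal. The next proposition shows that a larger exponent would imply polynomial inapproximability of $\max|f|$.

**Proposition 3.8** *If $\max|f|$ can be approximated with ratio $\tau$ in polynomial time in an even model, then that model admits the ratio $\Omega(\tau n^{-d_*/2})$ in polynomial time.*

### 3.3 Inhomogeneous Polynomials in Binary Variables

The first assertion below is the bound of [9]. Together with the second, it gives the optimal exponent for every even $d\ge4$.

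**Theorem 3.9** *Problem $(P)$ admits the ratio $\Omega(n^{-d/2})$ in polynomial time. For $d\ge4$ and $\epsilon>0$, the ratio $n^{-\lfloor d/2\rfloor+\epsilon}$ is NP-hard.*

By Theorem 3.1, a form can be approximated with a constant ratio in time $2^{cn}$ for every $c>0$. Terms of lower degree change this completely.

**Theorem 3.10** *Assume Gap-ETH and let $d\ge4$. There are $c,C>0$ such that no randomized algorithm for Problem $(P)$ has ratio $Cn^{1-\lfloor d/2\rfloor}$ and running time $2^{cn}$.*

## 4 Examples of Application

### 4.1 Linear Equations Modulo Two

Consider $\mu$ linear equations modulo 2, each in exactly $d$ variables, with repetitions allowed. The *advantage* of an assignment is the number of equations it satisfies minus $\mu/2$. Håstad and Venkatesh [9] approximate the maximum advantage with ratio $\Omega(\mu^{-1/2})$. This exponent is optimal for even $d\ge4$.

**Proposition 4.1** *For even $d\ge4$ and $0<\epsilon<1/2$, the ratio $\mu^{-1/2+\epsilon}$ is NP-hard for the maximum advantage.*

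*Proof.* Let $f$ be the instance of $(H)$ constructed in Appendix A.3. For a fixed positive integer $q$, the form $qMB^df$ is a sum of $\mu=O(MB^d)$ signed monomials. Read each of them as an equation, so that the advantage is $qMB^df/2$. The two cases of Lemma 3.5 differ by a factor $\Omega(B^{d/2})$. This exceeds $\mu^{1/2-\epsilon}$ when $B$ is a sufficiently large fixed power of $N+M$. □

### 4.2 The Gain of a Matrix-Valued Cut

In the matrix-valued maximum cut problem of [10], each edge $e$ of a graph on $n$ vertices carries a matrix $\boldsymbol W_e\succeq0$. Define the *gain* of a cut $\mathcal C$ over a random cut as

$$\lambda_{\max}\Big(\sum_{e\in\mathcal C}\boldsymbol W_e-\frac12\sum_e\boldsymbol W_e\Big)
=\lambda_{\max}\Big(-\frac12\sum_{e=\{u,v\}}x_ux_v\boldsymbol W_e\Big).$$

For scalar weights, the maximum gain admits the ratio $\Omega(1/\log n)$ [4]. Matrix weights behave very differently.

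**Proposition 4.2** *The maximum gain admits the ratio $\Omega(\log n/n)$ in polynomial time, and the ratio $n^{-1+\epsilon}$ is NP-hard for every $\epsilon>0$.*

*Proof.* The algorithm is that of Theorem 3.7(a), whose proof does not use $m\le n$.

For hardness, apply Lemma 3.5 with $d=d'=2$. The objective is $\boldsymbol y^{\mathrm T}(\sum_{i<j}x_ix_j\boldsymbol A_{ij})\boldsymbol y$ with symmetric $\boldsymbol A_{ij}$. In the construction, the entries of $\boldsymbol A_{ij}$ are $O(M/B^2)$. Hence we can choose a rational $\lambda=O(M^2/B^2)$ with $\lambda\ge\|\boldsymbol A_{ij}\|$ for all $i<j$.

Create two vertices $i^+,i^-$ for each $i$. For $i<j$, give the edges $i^+j^+$ and $i^-j^-$ the weight $\lambda\boldsymbol I-\boldsymbol A_{ij}$, and give $i^+j^-$ and $i^-j^+$ the weight $\lambda\boldsymbol I+\boldsymbol A_{ij}$. Put $\alpha_i=(x_{i^+}-x_{i^-})/2$ and $\sigma_i=(x_{i^+}+x_{i^-})/2$. The gain is then

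$$2\lambda_{\max}\Big(\sum_{i<j}\alpha_i\alpha_j\boldsymbol A_{ij}\Big)+\lambda\Big(\sum_i\sigma_i^2-\Big(\sum_i\sigma_i\Big)^2\Big).$$

A square-free polynomial attains its maximum over $[-1,1]^n$ at a vertex, so the first term is at most $2v_{\max}$. Equality is possible with $\boldsymbol\sigma=0$. The second term is at most $\lambda n=O(M^2N/B)$. The maximum gain is therefore at least $2c_0$ in one case and $O(M^2N/B)$ in the other. Take $B$ to be a large fixed power of $N+M$. □

### 4.3 Square-Free Forms on the Sphere

The question in [11] also concerns the sphere, and there the answer is the same.

**Proposition 4.3** *For even $d\ge4$, maximizing a square-free form over $\mathbb S^n$ admits the ratio $\Omega(n^{-d/2})$ in polynomial time, and the ratio $n^{-d/2+\epsilon}$ is NP-hard for every $\epsilon>0$.*

*Proof.* By the Cauchy–Schwarz inequality, $f\le\|f\|_2$ on $\mathbb S^n$. By Lemma A.3, random sampling finds $\boldsymbol x\in\mathbb B^n$ with $f(\boldsymbol x/\sqrt n)=\Omega(n^{-d/2}\|f\|_2)$.

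For hardness, take the instance of $(H)$ from Appendix A.3 on the sphere of radius $\sqrt n$. This sphere contains $\mathbb B^n$, so a satisfiable formula gives a value of at least $c_0$. For a $\gamma$-unsatisfiable formula, inequality (4) applies with $\beta=\sqrt n/B$. It bounds the value by $O(((N+1)/B)^{d/2})$. Take $B$ to be a large fixed power of $N+M$. □

## A Proofs of the Theorems

### A.1 Proof of Theorem 3.1

*Proof.* We may assume $v_{\max}>0$. Let $\boldsymbol x^*$ be optimal and put $\rho=\sqrt{t/n}$. Let $\pi$ be the product distribution on $\mathbb B^n$ with mean $\rho\boldsymbol x^*$. Since $f$ is a square-free form, $\mathsf E_\pi f=\rho^dv_{\max}$.

Let $A=\{\boldsymbol x:f(\boldsymbol x)\ge\rho^dv_{\max}/2\}$. As $f\le v_{\max}$, we have $\rho^d\le\pi(A)+\rho^d/2$, so $\pi(A)\ge\rho^d/2$.

The density of $\pi$ with respect to the uniform distribution is $\prod_i(1+\rho x_i^*x_i)$. Its second moment is $(1+\rho^2)^n\le e^t$. The Cauchy–Schwarz inequality now gives $\pi(A)^2\le e^t\,\mathrm{Prob}(A)$. □

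### A.2 Three Lemmas

We first construct the polynomial attached to a clause. Index the coordinates of $\mathbb R^4$ by $0,1,2,3$, and set

$$\Sigma=\{1\}\times\mathbb B^3,\qquad \nu(\boldsymbol w)=\prod_{j=1}^3\frac{1-w_j}2\quad(\boldsymbol w\in\Sigma).$$

If $w_1,w_2,w_3$ are the values of three literals, with $1$ meaning true, then $\nu(\boldsymbol w)$ indicates that their disjunction is violated.

Let $e_1,\dots,e_g$ be positive even integers with sum $D\ge4$. For $\boldsymbol z=(\boldsymbol z^1,\dots,\boldsymbol z^g)\in(\mathbb R^4)^g$, write

$$U(\boldsymbol z)=\prod_k(z_0^k)^{e_k}\ge0,\qquad V(\boldsymbol z)=\prod_k\|\boldsymbol z^k\|^{e_k}.$$

We say that $\boldsymbol w\in\Sigma$ *agrees* with $\boldsymbol z$ if $w_jz_0^1z_j^1\ge0$ for $j=1,2,3$.

**Lemma A.1** *Let $\gamma\in(0,1)$ be rational and let $\eta=\gamma2^{-D-2}$. There is a form $\phi(\boldsymbol z)$, of degree $e_k$ in each $\boldsymbol z^k$, such that:*

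1. *$\phi(\boldsymbol w,\dots,\boldsymbol w)=\gamma/2-\nu(\boldsymbol w)$ for all $\boldsymbol w\in\Sigma$;*
2. *$\phi(\boldsymbol z)\le(\gamma-\nu(\boldsymbol w))\,U(\boldsymbol z)-\eta V(\boldsymbol z)$ whenever $\boldsymbol w$ agrees with $\boldsymbol z$.*

*Proof.* Let $\boldsymbol v^1,\dots,\boldsymbol v^D$ be the list in which each $\boldsymbol z^k$ appears $e_k$ times. Define

$$Q(\boldsymbol z)=\frac\gamma2U(\boldsymbol z)-\prod_{j=1}^3\frac{v_0^j-v_j^j}2\prod_{j=4}^Dv_0^j .$$

If every $\boldsymbol z^k$ is a multiple of one $\boldsymbol w\in\Sigma$, then $Q(\boldsymbol z)=(\gamma/2-\nu(\boldsymbol w))U(\boldsymbol z)$.

Next, let $\mathcal W$ be the span of the tensors $\boldsymbol w^{\otimes D/2}$ with $\boldsymbol w\in\Sigma$. Define

$$R(\boldsymbol z)=\operatorname{dist}\Big(\bigotimes_k(\boldsymbol z^k)^{\otimes e_k/2},\ \mathcal W\Big)^2 .$$

This is a nonnegative form of degree $e_k$ in $\boldsymbol z^k$. Its coefficients are rational because $\mathcal W$ is a rational subspace. It vanishes at $(\boldsymbol w,\dots,\boldsymbol w)$ for every $\boldsymbol w\in\Sigma$.

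Conversely, suppose that $R(\boldsymbol z)=0$ and that all $\boldsymbol z^k$ are nonzero. Every tensor in $\mathcal W$ is symmetric, so all $\boldsymbol z^k$ are multiples of one vector $\boldsymbol u\ne0$, and $\boldsymbol u^{\otimes D/2}\in\mathcal W$. Since $D/2\ge2$, every $\boldsymbol T\in\mathcal W$ satisfies $T_{jjJ}=T_{00J}$ for every $j$ and every index string $J$ of length $D/2-2$. Hence $u_j^2=u_0^2$ for all $j$, and $\boldsymbol u$ is a multiple of an element of $\Sigma$.

Fix $\boldsymbol w\in\Sigma$. Let $\mathcal K_{\boldsymbol w}$ be the compact set of all $\boldsymbol z$ with which $\boldsymbol w$ agrees and for which every $\|\boldsymbol z^k\|=1$. By the preceding paragraph, the zeros of $R$ in $\mathcal K_{\boldsymbol w}$ are the points with $\boldsymbol z^k=\pm\boldsymbol w/2$ for all $k$. At these points $U=2^{-D}$, so the continuous function

$$\psi_{\boldsymbol w}=Q-(\gamma-\nu(\boldsymbol w))U+\eta$$

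equals $-\gamma2^{-D-1}+\eta<0$. Thus $R$ is bounded away from zero on the compact subset of $\mathcal K_{\boldsymbol w}$ where $\psi_{\boldsymbol w}\ge0$. It follows that, for a sufficiently large integer $\Lambda$, we have $\psi_{\boldsymbol w}\le\Lambda R$ on $\mathcal K_{\boldsymbol w}$ for each of the eight choices of $\boldsymbol w$.

Put $\phi=Q-\Lambda R$. Property 1 is immediate. Property 2 holds on $\mathcal K_{\boldsymbol w}$, and extends by scaling each $\boldsymbol z^k$ by a nonnegative number. □

The form $\phi$ depends only on the degrees and on $\gamma$, so it can be built into the reduction.

For $\boldsymbol x\in\mathbb R^B$, put $h_0=1$ and

$$h_j(\boldsymbol x)=B^{-j}\sum_{l_1,\dots,l_j\text{ distinct}}x_{l_1}\cdots x_{l_j}.$$

This is a square-free form of degree $j$.

**Lemma A.2** *Let $a=\frac1B\sum_lx_l$. Suppose that $\beta>0$, $\beta\ge\|\boldsymbol x\|/B$ and $\rho\ge\max\{|a|,\beta\}$. Then*

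$$|h_j(\boldsymbol x)|\le j!\,\rho^j\qquad\text{and}\qquad|h_j(\boldsymbol x)-a^j|\le j!\,(\beta/\rho)^2\rho^j .$$

*Proof.* Let $p_i=\sum_lx_l^i$. The classical expansion of elementary symmetric polynomials in power sums reads

$$h_j=\sum_{\pi\in S_j}\operatorname{sgn}(\pi)\prod_{\text{cycles }\zeta\text{ of }\pi}\frac{p_{|\zeta|}}{B^{|\zeta|}} .$$

A fixed point contributes the factor $a$. A cycle of length $i\ge2$ contributes a factor of magnitude at most $\beta^i$, because $|p_i|\le\|\boldsymbol x\|^i$. The identity permutation gives $a^j$. Every other permutation moves at least two points, so its term has magnitude at most $\beta^2\rho^{j-2}$. □

The last lemma is standard; see [1, 9].

**Lemma A.3** *Let $p$ be square-free, of degree at most $d$, and without constant term. A uniformly random $\boldsymbol x\in\mathbb B^n$ satisfies $p(\boldsymbol x)\ge3^{-d}\|p\|_2/4$ with probability at least $9^{-d}/16$.*

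*Proof.* Hypercontractivity [16, Theorem 9.21] gives $\mathsf Ep^4\le9^d\|p\|_2^4$. By Hölder's inequality, $\mathsf E|p|\ge3^{-d}\|p\|_2$. Since $\mathsf Ep=0$, the positive part of $p$ has mean $\mathsf E|p|/2$. Apply the Paley–Zygmund inequality to it. □

### A.3 Proof of Lemma 3.5

*Proof.* Take $\phi$ and $\eta$ from Lemma A.1 for the degree list $(d_1,\dots,d_s,d'_1,\dots,d'_r)$. Let the $j$-th literal of clause $c$ have variable $i(c,j)$ and sign $\sigma_{cj}\in\{1,-1\}$.

*The construction.* Split each $\boldsymbol x^k$ into blocks $\boldsymbol x^k_0,\dots,\boldsymbol x^k_N$ of length $B$, and let $a_i^k$ be the average of the block $\boldsymbol x_i^k$. Give each $\boldsymbol y^\ell$ one coordinate $y_0^\ell$ and three coordinates $y^\ell_{c1},y^\ell_{c2},y^\ell_{c3}$ for each clause $c$. With $L=\lceil\sqrt M\rceil$, define $\boldsymbol z_c\in(\mathbb R^4)^{s+r}$ by

$$\boldsymbol z_c^k=\big(a_0^k,\ \sigma_{c1}a^k_{i(c,1)},\ \sigma_{c2}a^k_{i(c,2)},\ \sigma_{c3}a^k_{i(c,3)}\big),\qquad
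\boldsymbol z_c^{s+\ell}=\big(y_0^\ell,\ Ly^\ell_{c1},\ Ly^\ell_{c2},\ Ly^\ell_{c3}\big).$$

Expand $\phi(\boldsymbol z_c)$ into monomials, and replace each power $(a_i^k)^j$ by $h_j(\boldsymbol x_i^k)$. Call the result $f_c$. For each $k$, the four blocks involved are disjoint. Hence $f_c$ is square-free in $\boldsymbol x^k$ and has the required degrees. The objective is

$$f=\frac1M\sum_cf_c .$$

*The error of the substitution.* Suppose that every block has norm at most $\beta B$. On the cube we take $\beta=B^{-1/2}$. Put

$$\rho_{ck}=\max\{\|\boldsymbol z_c^k\|,\beta\}\quad(k\le s),\qquad Y_c=\prod_{\ell}\|\boldsymbol z_c^{s+\ell}\|^{d'_\ell},$$

where $Y_c=1$ if $r=0$. In each monomial, replace the powers one at a time and apply Lemma A.2. Since $\phi$ is fixed, there is a constant $C_1$ such that

$$|f_c-\phi(\boldsymbol z_c)|\le C_1Y_c\prod_{k\le s}\rho_{ck}^{d_k}\ \sum_{k\le s}(\beta/\rho_{ck})^2 .\tag{1}$$

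*Satisfiable formulas.* Let $\boldsymbol\xi\in\mathbb B^N$ satisfy the formula, and put $\xi_0=1$. Let $\boldsymbol w_c\in\Sigma$ record the values of the literals of clause $c$. Set every entry of every block $\boldsymbol x_i^k$ equal to $\xi_i$. Set $y_0^\ell=\lambda$ and $y^\ell_{cj}=\lambda w_{cj}/L$, where $\lambda=(1+3M/L^2)^{-1/2}\in[1/2,1]$. This point is feasible.

By property 1 of Lemma A.1, $\phi(\boldsymbol z_c)=\lambda^{d'}\gamma/2$. Here $\rho_{ck}=2$ and $Y_c\le2^{d'}$, so the right side of (1) is $O(1/B)$. For a sufficiently large constant $B_0$, every $f_c$ is therefore at least $c_0:=\gamma2^{-d'-2}$.

*Unsatisfiable formulas.* Suppose that the formula is $\gamma$-unsatisfiable, and consider any real values of the variables. Choose $\xi_i\in\{1,-1\}$ with $\xi_ia_0^1a_i^1\ge0$, and let $\boldsymbol w_c$ record the literals of clause $c$ under this assignment. Then $\boldsymbol w_c$ agrees with $\boldsymbol z_c$ for every $c$.

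The number $U(\boldsymbol z_c)\ge0$ does not depend on $c$, and the average of $\nu(\boldsymbol w_c)$ is at least $\gamma$. Averaging property 2 of Lemma A.1 therefore gives

$$\frac1M\sum_c\phi(\boldsymbol z_c)\le-\frac\eta M\sum_cV(\boldsymbol z_c).\tag{2}$$

Fix a constant $\kappa\ge1$ with $C_1s/\kappa^2\le\eta$. For each clause there are two cases.

- If $\|\boldsymbol z_c^k\|\ge\kappa\beta$ for all $k\le s$, then the right side of (1) is at most $\eta V(\boldsymbol z_c)$.
- Otherwise $\rho_{ck}\le\kappa\beta$ for some $k\le s$. The right side of (1) is then at most $C_1sY_c(\kappa\beta)^{d_k}\prod_{l\le s,\,l\ne k}\rho_{cl}^{d_l}$.

On the cube, $\rho_{cl}\le2$ and $\beta\le1$. So in both cases

$$f_c\le\phi(\boldsymbol z_c)+\eta V(\boldsymbol z_c)+C_2Y_cB^{-d_*/2}$$

for a constant $C_2$. Together with (2), this yields

$$f\le C_2B^{-d_*/2}\cdot\frac1M\sum_cY_c .\tag{3}$$

It remains to bound the average of $Y_c$. It equals $1$ if $d'=0$. If $d'=2$, it equals $(y^1_0)^2+\frac{L^2}M\sum_{c,j}(y^1_{cj})^2\le4$. In general, $Y_c\le L^{d'}\le2^{d'}M^{d'/2}$. This proves the lemma.

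For Section 4.3 we record one more bound. When $s=1$ and $r=0$, the product over $l\ne k$ is empty. For a $\gamma$-unsatisfiable formula, the same argument then gives

$$f(\boldsymbol x)\le C_1(\kappa\beta)^d\tag{4}$$

for every real $\boldsymbol x$ whose blocks have norm at most $\beta B$. □

### A.4 Proofs of Theorems 3.2 and 3.6

*Proof.* Take $\gamma$ from the PCP theorem, and apply Lemma 3.5 with $B=(N+M)^A$ for a fixed integer $A$. The reduction takes polynomial time. We have

$$B\le n\le B^{1+1/A},\qquad \omega\le B^{d'/(2A)},\qquad m\le3B^{1/A}.$$

For sufficiently large $A$ and all large formulas, it follows that $m\le\min\{n,n^\epsilon\}$ and

$$C_0\,\omega B^{-d_*/2}<c_0\,n^{-d_*/2+\epsilon}.$$

This proves Theorem 3.6. Theorem 3.2 is the case $s=1$, $r=0$. □

### A.5 Proof of Theorem 3.3

*Proof.* Take $\gamma,\delta,K$ from Gap-ETH, with $\gamma$ rational, and suppose that such an algorithm exists. We use a small rational constant $\theta>0$, which is chosen before $C$.

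Given a formula with $N$ large and $M\le KN$, find the least $n$ with $t(n)\ge\theta N$. Admissibility gives $t(n)\le\theta N+1$ and $n\le2^{\theta N+1}$.

A ratio cannot exceed $1$, so $n\ge C^{2/d}t(n)\ge C^{2/d}\theta N$. If $C$ is large enough, then $B=\lfloor n/(N+1)\rfloor$ is at least $B_0$, and $3M+1\le n$. Moreover,

$$\frac1B\le\frac{4N}n\le\frac4\theta\cdot\frac{t(n)}n .$$

Construct the instance of Lemma 3.5, and add unused variables so that it has exactly $n$ binary variables. Run the algorithm on it.

If the formula is satisfiable, then with probability at least $2/3$ the point returned has value at least $c_0C(t(n)/n)^{d/2}$. If the formula is $\gamma$-unsatisfiable, every point has value at most $C_0(4/\theta)^{d/2}(t(n)/n)^{d/2}$. For $C>(C_0/c_0)(4/\theta)^{d/2}$, evaluating the returned point distinguishes the two cases.

The total time is $(2^{t(n)}nN)^{O(1)}=2^{O(\theta N)}$, with an implied constant independent of $\theta$ and $C$. For small $\theta$ this is less than $2^{\delta N}$, which contradicts Gap-ETH. □

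### A.6 Proof of Theorem 3.4

*Proof.* We use the following result of Grigoriev [7] and Schoenebeck [17]. There are $\gamma,\delta>0$ such that, for every large $N$, some $\gamma$-unsatisfiable formula on $N$ variables has a pseudo-expectation $\tilde{\mathsf E}$ of degree at least $\delta N$ with $\tilde{\mathsf E}\,\nu(\boldsymbol w_c)=0$ for every clause $c$. Here $\boldsymbol w_c$ is regarded as a function of the assignment $\boldsymbol\xi$.

Choose $N=\Theta(t)$ large enough for this result and with $\delta N\ge\max\{t,6\}$. Let $B=\lfloor n/(N+1)\rfloor$, which is at least $B_0$ when the constant in the theorem is small. The instance of Lemma 3.5, padded to $n$ variables, has $v_{\max}=O((t/n)^{d/2})$.

Substitute $\xi_i$ for every variable in block $i\ge1$, and $1$ for all other variables. This turns $\tilde{\mathsf E}$ into a pseudo-expectation of degree $t$ in $\boldsymbol x$.

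Under the substitution, $f_c$ becomes a function of three bits. By Appendix A.3, it is at least $c_0$ when clause $c$ is satisfied. Hence $f_c-c_0+C'\nu(\boldsymbol w_c)\ge0$ for some $C'$. A nonnegative function of three bits is the square of a polynomial of degree at most three, so $\tilde{\mathsf E}f_c\ge c_0$. Thus $\tilde{\mathsf E}f\ge c_0$, and in particular $f\ne0$. □

### A.7 Proofs of Theorem 3.7 and Proposition 3.8

*Proof of Theorem 3.7.* (a) Let $(\boldsymbol x^*,\boldsymbol y^*)$ be optimal, and apply Theorem 3.1 to $f(\cdot,\boldsymbol y^*)$. With probability at least $2/3$, one of $O(n^de^t)$ random points $\boldsymbol x$ satisfies

$$\max_{\boldsymbol y}f(\boldsymbol x,\boldsymbol y)\ge\tfrac12(t/n)^{d/2}v_{\max}.$$

For each sample, compute an approximate top eigenvector of the matrix of $f(\boldsymbol x,\cdot)$, which attains at least half of the largest eigenvalue when that eigenvalue is positive. Return the best pair.

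The lower bound is proved exactly as in Appendix A.5, since $d_*=d$ and $\omega=1$ in Lemma 3.5.

(b) Fix the second component of an optimal solution, and apply Theorem 3.1 to the first with $t=\ln n$. With high probability, one of polynomially many random $\boldsymbol x^1$ satisfies

$$\max_{\boldsymbol x^2}f(\boldsymbol x^1,\boldsymbol x^2)\ge\frac{\ln n}{2n}\,v_{\max}.$$

For each sample, $f(\boldsymbol x^1,\cdot)$ is a square-free quadratic form. The algorithm of [4] maximizes such forms with ratio $\Omega(1/\log n)$. Return the best pair. □

*Proof of Proposition 3.8.* Find a feasible point with $|f|\ge\tau\max|f|\ge\tau v_{\max}$. Fix all of its components except one $\boldsymbol x^k$ with $d_k=d_*$. The remaining square-free form $g$ has at most $n^{d_*}$ monomials, so $\|g\|_2\ge n^{-d_*/2}\tau v_{\max}$. Resample $\boldsymbol x^k$ repeatedly and apply Lemma A.3. □

### A.8 Proofs of Theorems 3.9 and 3.10

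*Proof of Theorem 3.9.* The polynomial $p$ has at most $(n+1)^d$ monomials, so $v_{\max}\le(n+1)^{d/2}\|p\|_2$. Lemma A.3 then gives the algorithm. Hardness follows from Theorem 3.2 applied in degree $2\lfloor d/2\rfloor$. □

*Proof of Theorem 3.10.* Take $\gamma,\delta,K$ from Gap-ETH, with $\gamma\in(0,1)$ rational. We first express the clauses by quadratic polynomials, in the manner of [6].

For clause $c$, let $S_c$ be the sum of its three literal values, and introduce a new binary variable $b_c$. Put

$$g_c=\frac{1-(S_c-1-b_c)^2}8 .$$

The integer $S_c-1-b_c$ is odd and has magnitude at most $5$, so $-3\le g_c\le0$. The maximum of $g_c$ over $b_c$ is $0$ if the clause is satisfied, and $-1$ if it is not.

Let $G=\gamma/2+\frac1M\sum_cg_c$, a quadratic polynomial in $B=N+M$ binary variables, reduced to be square-free. For a satisfiable formula, $\max G=\gamma/2$. For a $\gamma$-unsatisfiable formula, $-3\le G<0$ everywhere.

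Let $j=\lfloor d/2\rfloor-1\ge1$. Take $B$ further binary variables $\boldsymbol x$, and set

$$p=h_{2j}(\boldsymbol x)\,G .$$

This polynomial is square-free, has degree at most $d$, and has no constant term. It has $n=2B\le2(K+1)N$ variables.

If the formula is satisfiable, the choice $\boldsymbol x=(1,\dots,1)$ gives $v_{\max}\ge\gamma/4$ for large $B$.

For the other case, apply Lemma A.2 with $\beta=B^{-1/2}$ and $\rho=\max\{|a|,\beta\}$. If $a^2\ge(2j)!/B$, it gives $h_{2j}\ge0$. Otherwise it gives $h_{2j}\ge-((2j)!/B)^j$. A $\gamma$-unsatisfiable formula therefore has

$$v_{\max}\le3\big((2j)!/B\big)^j=O(n^{-j}).$$

For sufficiently large $C$, an algorithm with ratio $Cn^{-j}$ distinguishes the two cases. If it runs in time $2^{cn}$ with $c<\delta/(2K+2)$, this contradicts Gap-ETH. □
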